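\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\title{Measurement-feedback control against many benchmarks at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon measurement-feedback control of linear systems with quadratic cost, measuring regret against the best member in hindsight of a family of offline controllers. Goel and Hassibi showed that no offline measurement-feedback controller is best on every disturbance, and derived the online controller with optimal regret against one benchmark, the $H_2$-optimal offline controller. We show that their controller is nearly optimal for all families containing this benchmark simultaneously. Its regret against any such family is at most three times that of any online controller, even a nonlinear one designed for the family. The reason is that the $H_2$-optimal offline controller is the unique winner of all pairwise regret comparisons. We also find the sharp factor, which lies between 1 and 3, as an explicit function of one system parameter. For each value of this parameter there is a scalar system in which, as the horizon grows, the factor can be improved neither by a nonlinear controller which does not know the family nor by a linear controller which does. If the families are instead required to contain an $H_\infty$-optimal offline controller, no constant factor holds for all systems.
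\end{abstract}

\section{Introduction}

A controller has to be chosen before the disturbances it will face are known. In $H_2$ control this uncertainty is resolved by averaging over the disturbances, and in $H_\infty$ control by taking the worst case. Regret-optimal control resolves it by comparison: the online controller should do almost as well, on every disturbance, as an offline controller which sees the future. With full information it is clear which offline controller to use, since one of them is cheapest on every disturbance \cite{GH20,SGLH}.

The situation changes when the state is seen only through noisy measurements. Goel and Hassibi \cite{GH21} showed that no offline measurement-feedback controller dominates all others. They selected the $H_2$-optimal offline controller $K_{nc}$ as a benchmark, computed the online controller $K_c$ with the least regret against it, and left the comparison with other benchmarks, such as the $H_\infty$-optimal one, to future work. This leaves the meaning of the guarantee in some doubt. On the disturbance that actually occurs, another offline controller may do far better than $K_{nc}$. A user may well have several benchmarks in mind, and different users will have different ones.

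In this paper we ask whether the designer needs to know which benchmarks will be used. \emph{Is there one online controller whose regret is nearly the smallest possible against many different families of benchmarks?} We show that there is, provided that the families contain $K_{nc}$, and that $K_c$ is such a controller. Whatever benchmarks are added to $K_{nc}$, redesigning the controller for them can reduce the regret by at most a factor of three. The added benchmarks may be nonlinear or infinite in number, and the redesigned controller may be nonlinear.

\subsection{Contributions of this paper}

We make three contributions, all for known linear systems with quadratic cost over a finite horizon.

First, we show that a weak form of dominance survives in the measurement-feedback setting. The regret of $K_{nc}$ against any other controller is strictly less than the regret of that controller against $K_{nc}$ (Theorem~\ref{thm:pair}). This singles out $K_{nc}$ without any stochastic assumption. More generally, a linear controller wins all such comparisons up to a factor $\chi$ exactly when it is $H_2$-optimal for a noise covariance with condition number at most $\chi$ (Theorem~\ref{thm:chi}).

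Second, we prove that $K_c$ is within a factor $3$ of optimal against every family containing $K_{nc}$ (Theorem~\ref{thm:main}). When $K_{nc}$ is not itself causal, the factor improves to an explicit number $c(k)\in(1,3)$. Here $k$ is the ratio of the regret caused by imperfect measurement to the regret caused by causality. The factor tends to $1$ as $k\to0$ and to $3$ as $k\to\infty$.

Third, we prove that $c(k)$ is sharp for every $k>0$, in two senses (Theorem~\ref{thm:tight}). In the worst case over systems with parameter $k$ and families containing $K_{nc}$, no online controller chosen without knowledge of the family has a better factor, even if it is nonlinear. In the same worst case, $c(k)$ is the exact gap between linear and nonlinear controllers which do know the family. Finally, no constant factor is possible if $K_{nc}$ is replaced by an $H_\infty$-optimal offline controller (Theorem~\ref{thm:hinf}).

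\subsection{Related work}

The closest work after \cite{GH21} is that of Hajar, Sabag and Hassibi \cite{HSH}, who ask how the design depends on the benchmark. They reduce regret minimization against any \emph{single} linear benchmark to a Nehari problem, which gives a separate controller for each benchmark, and they obtain an infinite-horizon state-space solution for the $H_2$ benchmark. A clairvoyant benchmark which sees the disturbance itself is treated in \cite{GH22,LS}, and a distributionally robust version of the problem of \cite{GH21} in \cite{HKH}. Each of these papers optimizes against one fixed benchmark. We are not aware of an earlier result showing that such a controller remains nearly optimal when the benchmark is enlarged.

Regret against families of controllers is standard in online learning. Simchowitz, Singh and Hazan \cite{SSH} treat partial observations, and Xu \cite{Xu} treats general policy classes when the state is observed. There the benchmarks are causal, the algorithm is given the family, and the object of study is the growth of regret with the horizon. Here the benchmarks may be noncausal, the family is not given, and we compare with the exact minimax regret of each system and horizon.

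We borrow several ideas. The reflection in Section~\ref{sec:noncausal} is the center-of-symmetry argument of optimal recovery \cite{GW}. The step from a pairwise winner to a factor of three parallels the bound on the distortion of a Condorcet winner in metric voting \cite{ABP}. Lemma~\ref{lem:linear} is a version of the known fact that nonlinear controllers do not help with a single $H_\infty$ objective \cite{KP}. The controller in Section~\ref{sec:tight} is built from the $p$-norm LMS filter of Kivinen, Warmuth and Hassibi \cite{KWH}. We use it to make forecast errors nearly orthogonal to given test sequences, as in defensive forecasting \cite{VTS}.

\section{Preliminaries}

We consider the system
\[
x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad y_t=C_tx_t+v_t,\qquad t=0,\dots,N,
\]
with known matrices and $x_0=0$. The control is $u$, the disturbance is $w$ and the measurement noise is $v$. We call $(w,v)$ an instance. The cost is
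\[
\cost(w,u)=\sum_{t=0}^N \left(x_t^\top Q_tx_t+\|u_t\|^2\right),\qquad Q_t\succ0.
\]
Unless marked otherwise, norms are Euclidean norms or the induced operator norms. Matrix square roots are symmetric.

\subsection{The input-output description}

Stack the signals over time and set $s_t=Q_t^{1/2}x_t$. As in \cite{GH21},
\[
s=Fu+Gw,\qquad y=Ju+Lw+v,\qquad \cost(w,u)=\|s\|^2+\|u\|^2,
\]
where $F,G,J,L$ are strictly block lower-triangular. We write
\[
T=I+F^\top F,\qquad U=I+LL^\top,\qquad V=I+L^\top L,
\]
and let $\eta=Lw+v$ be the measurement that would be made if no control were applied.

\subsection{Causal and noncausal controllers}

We specify a controller $K$ by its Youla parameter $Q_K$, which we allow to be an arbitrary map $u=Q_K(\eta)$. We write $\cost(K,w,v)$ for the resulting cost. The controller is \emph{linear} if $Q_K$ is a matrix. In that case it is the feedback law $u=(I+Q_KJ)^{-1}Q_Ky$ whenever the inverse exists.

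A controller is \emph{causal} (online) if each $u_t$ depends only on $\eta_0,\dots,\eta_t$, so a matrix is causal if it is block lower-triangular. Given the earlier controls, $\eta_0,\dots,\eta_t$ and $y_0,\dots,y_t$ determine each other. The causal controllers are therefore exactly the deterministic causal feedback laws, linear or not. A \emph{noncausal} (offline) controller is one on which this restriction is not imposed.

The $H_2$-optimal noncausal controller $K_{nc}$ of \cite{GH21} has Youla parameter
\[
Q_{nc}=-T^{-1}F^\top GL^\top U^{-1}.
\]
An $H_\infty$-optimal noncausal controller is one which minimizes the supremum of $\cost(K,w,v)/(\|w\|^2+\|v\|^2)$.

\subsection{Regret-optimal control and universal control}

Let $\cB$ be a family of controllers. The regret $\Reg(K,\cB)$ is the least $r\ge0$ such that
\[
\cost(K,w,v)-\inf_{K_0\in\cB}\cost(K_0,w,v)\le r\left(\|w\|^2+\|v\|^2\right)\qquad\text{for all }(w,v),
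\]
and is $\infty$ if there is no such $r$. We write $\Reg(K,K_0)$ when $\cB=\{K_0\}$. Clearly $\Reg(K,\cB)=\sup_{K_0\in\cB}\Reg(K,K_0)$, and
\begin{equation}\label{eq:triangle}
\Reg(K,\cB)\le\Reg(K,K')+\Reg(K',\cB).
\end{equation}

\begin{problem}[Regret-optimal control]\label{prob:single}
Given a linear benchmark $K_0$, minimize $\Reg(K,K_0)$ over causal linear controllers $K$.
\end{problem}

This problem is solved in \cite{GH21} for $K_0=K_{nc}$ and in \cite{HSH} in general. Throughout, $K_c$ denotes any solution for $K_0=K_{nc}$, and $\gamma_{opt}^2=\Reg(K_c,K_{nc})$. We study the following problem.

\begin{problem}[Universal control]\label{prob:universal}
Given a benchmark $K_0$ and a factor $C\ge1$, find a causal controller $K$ such that
\[
\Reg(K,\cB)\le C\,\Reg(K',\cB)
\]
for every family $\cB$ containing $K_0$ and every causal controller $K'$, or show that there is none.
\end{problem}

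We call such a controller \emph{$C$-universal for $K_0$}. Some restriction on the families is necessary. Every causal controller has zero regret against itself, so a controller which was nearly optimal for all families would have to dominate all causal controllers.

\subsection{The Nehari problem}

Let $\Pi_t$ be the projection onto times $0,\dots,t$. We use Arveson's formula \cite{Arv} for the value of the finite-horizon Nehari problem: for every block matrix $W$,
\begin{equation}\label{eq:arveson}
\min_{X\text{ causal}}\|X-W\|=\max_t\|\Pi_tW(I-\Pi_t)\|.
\end{equation}

\section{Pairwise comparison of noncausal controllers}\label{sec:noncausal}

A dominant controller would have zero regret against every other controller. Since there is none in general, we compare controllers two at a time, and say that $K$ beats $K'$ if $\Reg(K,K')<\Reg(K',K)$. Our first result is that one controller beats all the others. Define
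\[
\Gamma=T^{-1/2}F^\top GV^{-1/2},\qquad\beta=\|\Gamma\|.
\]

\begin{theorem}\label{thm:pair}
Every controller $K\ne K_{nc}$, linear or not, satisfies
\[
\Reg(K_{nc},K)<\Reg(K,K_{nc}).
\]
If $r=\Reg(K,K_{nc})$ is finite, then $\Reg(K_{nc},K)\le\beta^2r/(\beta^2+r)$.
\end{theorem}

The proof uses a lemma on which all of our later arguments also rest. It is the unitary change of variables of \cite{GH21}, written so that it applies to nonlinear controllers.

\begin{lemma}\label{lem:normal}
Let $a=V^{-1/2}(w-L^\top v)$ and $b=U^{-1/2}\eta$. For a controller $K$, let $z_K=T^{1/2}(Q_K(\eta)-Q_{nc}\eta)$, which is a function of $b$ alone. The map $(w,v)\mapsto(a,b)$ is orthogonal, and
\begin{equation}\label{eq:normal}
\cost(K,w,v)=\|\Gamma a+z_K\|^2+\min_u\cost(w,u).
\end{equation}
For $r>0$, we have $\Reg(K,K')\le r$ if and only if
\begin{equation}\label{eq:test}
r\left(\|z_K\|^2-\|z_{K'}\|^2\right)+\|\Gamma^\top(z_K-z_{K'})\|^2\le r^2\|b\|^2\qquad\text{for all }b.
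\end{equation}
\end{lemma}

\begin{proof}
The rows of $V^{-1/2}[\,I\ \ {-L^\top}\,]$ and $U^{-1/2}[\,L\ \ I\,]$ together form an orthonormal basis. Transposing gives $w=V^{-1/2}a+L^\top U^{-1}\eta$. Completing the square in $u$ gives
\[
\cost(w,u)=\|T^{1/2}u+T^{-1/2}F^\top Gw\|^2+\min_{u'}\cost(w,u'),
\]
and substituting for $w$ proves \eqref{eq:normal}. Hence $\Reg(K,K')\le r$ if and only if
\[
2a^\top\Gamma^\top(z_K-z_{K'})-r\|a\|^2+\|z_K\|^2-\|z_{K'}\|^2\le r\|b\|^2
\]
for all $a,b$. Maximizing over $a$ gives \eqref{eq:test}.
\end{proof}

The measurements reveal $b$ and say nothing about $a$. Since $z_{K_{nc}}=0$, the number $\beta^2$ is the regret of $K_{nc}$ against a clairvoyant controller which sees $w$. It measures the price of imperfect measurement, while $\gamma_{opt}^2$ measures the price of causality. In particular,
\begin{equation}\label{eq:beta}
\Reg(K_{nc},\cB)\le\beta^2\qquad\text{for every family }\cB.
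\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Taking $a=0$ in \eqref{eq:normal} shows that $r>0$, because $z_K$ is not identically zero. If $r=\infty$ or $\beta=0$, the result follows from \eqref{eq:beta}. Otherwise let $r'=\beta^2r/(\beta^2+r)<r$ and $\xi=\|\Gamma^\top z_K\|$, so that $\|z_K\|^2\ge\xi^2/\beta^2$. Condition \eqref{eq:test} gives $(1+r/\beta^2)\xi^2\le r^2\|b\|^2$, that is, $\xi^2\le rr'\|b\|^2$. Therefore
\[
-r'\|z_K\|^2+\xi^2\le\left(1-\frac{r'}{\beta^2}\right)\xi^2=\frac{r'}{r}\,\xi^2\le r'^2\|b\|^2 .
\]
By \eqref{eq:test} again, $\Reg(K_{nc},K)\le r'$.
\end{proof}

The link between pairwise comparisons and $H_2$ optimality goes further. Say that a linear controller is \emph{$H_2$-optimal for $\Sigma\succ0$} if it minimizes the expected cost among noncausal linear controllers when $(w,v)$ has mean zero and covariance $\Sigma$. Thus $K_{nc}$ is $H_2$-optimal for $\Sigma=I$.

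\begin{theorem}\label{thm:chi}
Let $K_0$ be a linear controller and let $\chi\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Reg(K_0,K)\le\chi\Reg(K,K_0)$ for every controller $K$.
\item[(b)] $K_0$ is $H_2$-optimal for some covariance with condition number at most $\chi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in the coordinates $d=(a,b)$, which preserve condition numbers, and write $z_{K_0}=Z_0b$. Given $\Sigma$, let $Y=\Sigma_{ab}\Sigma_{bb}^{-1}$, so that $a-Yb$ is uncorrelated with $b$. By \eqref{eq:normal}, $K_0$ is $H_2$-optimal for $\Sigma$ if and only if $Z_0=-\Gamma Y$.

Assume (b), and scale $\Sigma$ so that $I\preceq\Sigma\preceq\chi I$. The reflection $\bar d=(2Yb-a,b)$ fixes $b$ and negates $a-Yb$. It therefore preserves $d^\top\Sigma^{-1}d$, and so $\|\bar d\|^2\le\chi\|d\|^2$. The cost of $K$ minus the cost of $K_0$ on the instance $d$ is
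\[
D(d)=2\langle\Gamma(a-Yb),\,z_K-Z_0b\rangle+\|z_K-Z_0b\|^2.
\]
The reflection negates the first term and fixes the second. Hence
\begin{equation}\label{eq:reflect}
-D(d)\le D(\bar d).
\end{equation}
If $\Reg(K,K_0)$ is finite, the right side is at most $\chi\Reg(K,K_0)\|d\|^2$. This proves (a).

Assume (a). Take any vector $h$ with $\alpha=\|Z_0^\top h\|>0$, and set
\[
\ell=(0,-Z_0^\top h/\alpha),\qquad m=(\Gamma^\top h,Z_0^\top h).
\]
For $\delta>0$, define a controller $K$ by $z_K=Z_0b+\delta\langle\ell,d\rangle h$, which depends only on $b$. Its cost minus that of $K_0$ is $2\delta\langle\ell,d\rangle\langle m,d\rangle+O(\delta^2)\|d\|^2$. The extreme values of $2\langle\ell,d\rangle\langle m,d\rangle$ on the unit sphere are $\langle\ell,m\rangle\pm\|m\|=-\alpha\pm\|m\|$. Dividing (a) by $\delta$ and letting $\delta\to0$ gives $\|m\|+\alpha\le\chi(\|m\|-\alpha)$. Since $\|m\|^2=\alpha^2+\|\Gamma^\top h\|^2$, this rearranges to
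\[
\|Z_0^\top h\|\le\theta\|\Gamma^\top h\|,\qquad\theta=\frac{\chi-1}{2\sqrt\chi}.
\]
This inequality also holds when $\alpha=0$. Thus $\Gamma^\top h\mapsto-Z_0^\top h$ is a well-defined linear map on the range of $\Gamma^\top$, with norm at most $\theta$. Extend it by zero on the orthogonal complement and call the result $Y^\top$. Then $Z_0=-\Gamma Y$, so $K_0$ is $H_2$-optimal for
\[
\Sigma=\begin{bmatrix}I+2YY^\top&Y\\Y^\top&I\end{bmatrix}.
\]
Each eigenvalue of $\Sigma$ is either $1$ or $\lambda_\pm(\omega)=\sqrt{1+\omega^2}\,(\sqrt{1+\omega^2}\pm\omega)$, where $\omega\le\theta$ is a singular value of $Y$. The function $\lambda_+$ increases from $1$, and $\lambda_-$ decreases from $1$ and stays positive. So $\Sigma\succ0$, and its condition number is at most $\lambda_+(\theta)/\lambda_-(\theta)=(\sqrt{1+\theta^2}+\theta)^2=\chi$.
\end{proof}

\section{Universality of the regret-optimal controller}\label{sec:main}

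We now return to online controllers and solve Problem~\ref{prob:universal} for $K_0=K_{nc}$. In outline, suppose that some causal controller $K$ has regret $r$ against a family $\cB$ containing $K_{nc}$. We pass from $K_c$ to $K_{nc}$, from $K_{nc}$ to $K$, and from $K$ to $\cB$. The first step costs at most $r$ by the optimality of $K_c$, the second by Theorem~\ref{thm:pair}, and the third by assumption. This gives the factor $3$. The three steps cannot all be tight at once, and the sharp factor comes from optimizing them jointly.

For $k>0$ define
\begin{equation}\label{eq:c}
c(k)=\begin{cases}
1+\dfrac{k^2}{k+1},&k\le\sqrt3,\\[3mm]
\dfrac{3k-1}{2(k-1)^2}\left(\sqrt{1+\dfrac{4k(k-1)^2}{k+1}}-1\right),&k>\sqrt3.
\end{cases}
\end{equation}
For example, $c(1)=3/2$ and $c(\sqrt3)\approx2.10$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every family $\cB$ containing $K_{nc}$ and every causal controller $K$, linear or not,
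\[
\Reg(K_c,\cB)\le3\Reg(K,\cB).
\]
If $\gamma_{opt}>0$, the factor $3$ can be replaced by $c(k)<3$, where $k=\beta^2/\gamma_{opt}^2$.
\end{theorem}

Note that $\gamma_{opt}>0$ implies $k>0$, since $\beta=0$ would force $Q_{nc}=0$. We need two lemmas. The first shows that nonlinear controllers are of no use against a single linear benchmark.

\begin{lemma}\label{lem:linear}
Let $K_0$ be linear and let $r>0$. If a causal controller $K$ has $\Reg(K,K_0)\le r$, then so does a causal linear controller.
\end{lemma}

\begin{proof}
Write $z_{K_0}=Z_0b$ and $M=I+\Gamma\Gamma^\top/r$. Completing the square turns \eqref{eq:test} into
\[
\left\|M^{1/2}\left(z_K-(I-M^{-1})Z_0b\right)\right\|^2\le r\|b\|^2+\|M^{-1/2}Z_0b\|^2 .
\]
By Cholesky factorization of the positive definite forms on the two sides, this can be written as
\begin{equation}\label{eq:weighted}
\|\Lambda Q_K(\eta)-W\Delta\eta\|\le\|\Delta\eta\|\qquad\text{for all }\eta,
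\end{equation}
where $\Lambda$ and $\Delta$ are causal and invertible, and $\Lambda,\Delta,W$ do not depend on $K$. Taking $\eta=0$ gives $Q_K(0)=0$. Now let $\Pi_te=0$ and $\eta=\Delta^{-1}e$. Then $\Pi_t\eta=0$, so causality gives $\Pi_t\Lambda Q_K(\eta)=0$, and \eqref{eq:weighted} gives $\|\Pi_tWe\|\le\|e\|$. By \eqref{eq:arveson} there is a causal matrix $X$ with $\|X-W\|\le1$. The Youla parameter $\Lambda^{-1}X\Delta$ satisfies \eqref{eq:weighted}.
\end{proof}

Before the second lemma we record some properties of $c=c(k)$. Let
\[
\tau=\begin{cases}k(k+1),&k\le\sqrt3,\\ 2k/(k-1),&k>\sqrt3,\end{cases}
\qquad
P(\lambda)=(k+1)\lambda^2+(\tau^2-1)\lambda-k(\tau+1)^2.
\]
In both cases
\begin{equation}\label{eq:tau}
(k-1)\tau\le2k,\qquad\tau\le k(k+1).
\end{equation}
Since $P(0)<0$, the polynomial $P$ has exactly one positive root, and this root is $c$. For $k\le\sqrt3$ this follows by substituting $c=(\tau+1)/(k+1)$. For $k>\sqrt3$, the quantity $P((3k-1)\theta)$ is a positive multiple of
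\[
\varphi(\theta)=(k-1)^2\theta^2+\theta-\frac{k}{k+1},
\]
whose positive root gives \eqref{eq:c}. In this case
\[
\varphi\Big(\frac1{k+1}\Big)=-\frac{2(k-1)}{(k+1)^2},\qquad
\varphi\Big(\frac1k\Big)=\frac1{k^2(k+1)},\qquad
\varphi\Big(\frac12\Big)=\frac{(k-1)(k^2-3)}{4(k+1)},
\]
and therefore
\begin{equation}\label{eq:cbounds}
\frac{3k-1}{k+1}<c<\min\left\{\frac{3k-1}{k},\frac{3k-1}2\right\}\qquad(k>\sqrt3).
\end{equation}
It follows that $1<c<3$ and $c<k+1$ for all $k>0$, and that $c(k)\to3$ as $k\to\infty$.

\begin{lemma}\label{lem:three}
Let $k>0$, $c=c(k)$ and $\rho\ge0$, and let $E$ be a matrix with $\|E\|^2\le k$. Suppose that the vectors $z,z',z''$ satisfy
\begin{gather*}
\|z\|^2+\|Ez\|^2\le\rho^2,\qquad\|z'\|^2+\|Ez'\|^2\le\rho^2,\\
\|z'\|^2-\|z''\|^2+\|E(z'-z'')\|^2\le\rho^2.
\end{gather*}
Then $c\left(\|z\|^2-\|z''\|^2\right)+\|E(z-z'')\|^2\le c^2\rho^2$.
\end{lemma}

\begin{proof}
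The case $\rho=0$ follows by letting $\rho$ decrease to $0$, so by scaling we may take $\rho=1$. Put
\[
\xi=\|Ez\|,\qquad\nu=\|Ez'\|,\qquad p=\|Ez''\|,\qquad q=\sqrt{k/(k+1)}.
\]
The first two hypotheses give $\xi,\nu\le q$. It suffices to prove that
\[
h=c\left(1-\xi^2-\|z''\|^2\right)+(\xi+p)^2
\]
is at most $c^2$. Since $\|z''\|^2\ge p^2/k$,
\[
h\le h_1(\xi,p):=c\left(1-\xi^2-p^2/k\right)+(\xi+p)^2 .
\]
Let $p_*=\tau q$. The equation $P(c)=0$ says that $h_1(q,p_*)=c^2$.

\emph{Case 1: $k\le\sqrt3$.} Here $c-k=1/(k+1)$. The maximum of $(\xi+p)^2-cp^2/k$ over $p$ is $c\xi^2/(c-k)=c(k+1)\xi^2$. Hence $h\le c(1+k\xi^2)\le c(1+kq^2)=c^2$.

\emph{Case 2: $k>\sqrt3$ and $p\le p_*$.} Note that $(c-1)q<2q<p_*$. The maximum of $h_1$ over $\xi\in[0,q]$ is attained at $\xi=\min\{q,p/(c-1)\}$. We show that this maximum is nondecreasing in $p$ on $[0,p_*]$. For $p\le(c-1)q$ it equals
\[
c+cp^2\left(\frac1{c-1}-\frac1k\right),
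\]
which is nondecreasing because $c<k+1$. For larger $p$ it equals $h_1(q,p)$, whose derivative is $2q+2(1-c/k)p$. This affine function of $p$ is positive at $0$. At $p_*$ it equals $2q(3k-1-2c)/(k-1)$, which is positive by \eqref{eq:cbounds}. Hence $h\le h_1(q,p_*)=c^2$.

\emph{Case 3: $k>\sqrt3$ and $p>p_*$.} The third hypothesis gives
\[
\|z''\|^2\ge\nu^2/k+(p-\nu)^2-1=\nu^2/q^2-2p\nu+p^2-1.
\]
The right side decreases in $\nu$ on $[0,q]$, because $pq>\tau q^2=2k^2/(k^2-1)>1$. So $\|z''\|^2\ge p^2-2pq$, and
\[
h\le h_2(\xi,p):=c\left(1-\xi^2-p^2+2pq\right)+(\xi+p)^2.
\]
For $\xi\le q$ and $p\ge p_*$ we have $\partial_\xi h_2=2(p-(c-1)\xi)>0$. By \eqref{eq:cbounds},
\[
\partial_ph_2(q,p)=2\big((c+1)q-(c-1)p\big)\le2q\,\frac{3k-1-c(k+1)}{k-1}<0.
\]
Thus $h\le h_2(q,p_*)$. Finally $p_*^2-2p_*q=p_*^2/k$, so $h_2(q,p_*)=h_1(q,p_*)=c^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
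Let $r=\Reg(K,\cB)$, which we may assume is finite. Since $K_{nc}\in\cB$, we have $\Reg(K,K_{nc})\le r$. Lemma~\ref{lem:linear}, applied at every level above $r$, gives $\gamma_{opt}^2\le r$. By \eqref{eq:triangle} and Theorem~\ref{thm:pair},
\begin{equation}\label{eq:chain}
\Reg(K_c,\cB)\le\Reg(K_c,K_{nc})+\Reg(K_{nc},K)+\Reg(K,\cB)\le3r.
\end{equation}

Now suppose $\gamma_{opt}>0$. Fix $K_0\in\cB$ and $b$, and set
\[
E=\frac{\Gamma^\top}{\sqrt r},\qquad z=\frac{z_{K_c}}{\sqrt r},\qquad z'=\frac{z_K}{\sqrt r},\qquad z''=\frac{z_{K_0}}{\sqrt r},\qquad\rho=\|b\|.
\]
Then $\|E\|^2=\beta^2/r\le k$. The regrets $\Reg(K_c,K_{nc})$, $\Reg(K,K_{nc})$ and $\Reg(K,K_0)$ are all at most $r$, so \eqref{eq:test} gives the three hypotheses of Lemma~\ref{lem:three}. Its conclusion, multiplied by $r^2$, is \eqref{eq:test} for the pair $(K_c,K_0)$ at level $c(k)r$. Hence $\Reg(K_c,K_0)\le c(k)r$ for every $K_0\in\cB$.
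\end{proof}

The same argument covers families which contain the $H_2$-optimal controller for a different noise model.

\begin{corollary}\label{cor:chi}
Let $K_0$ be $H_2$-optimal for a covariance with condition number at most $\chi$. Then every solution of Problem~\ref{prob:single} for $K_0$ is $(2+\chi)$-universal for $K_0$.
\end{corollary}

\begin{proof}
Use \eqref{eq:chain} with $K_0$ in place of $K_{nc}$ and the given solution in place of $K_c$. The first term is at most $r$ by Lemma~\ref{lem:linear}, and the second is at most $\chi r$ by Theorem~\ref{thm:chi}.
\end{proof}

\section{Limits on universal controllers}\label{sec:tight}

The controller $K_c$ is linear and does not know the family, while its competitor in Theorem~\ref{thm:main} is free of both restrictions. One might hope to improve the factor by lifting one of them. We show that this fails already in the scalar time-invariant system
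\begin{equation}\label{eq:scalar}
x_{t+1}=u_t+w_t,\qquad y_t=\epsilon x_t+v_t,\qquad Q_t=1.
\end{equation}

In this system, control amounts to forecasting the next measurement. We attach to each sign sequence a benchmark which overreacts to that sequence. A controller has large regret against this benchmark unless its forecasts are positively correlated with the sequence. No causal controller achieves this for all sign sequences, and no causal linear controller achieves it for all members of an orthogonal basis. On the other hand, an adaptive filter can track any $N$ given sequences at almost no cost.

\begin{theorem}\label{thm:tight}
Fix $k>0$ and consider \eqref{eq:scalar} with $\epsilon=1/\sqrt{k(k+1)}$. Then $\beta^2/\gamma_{opt}^2=k$ for every horizon $N\ge1$. For each $\lambda>1$, the following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(a)] For every causal controller $K$, linear or not, there are a family $\cB=\{K_{nc},K_1\}$ with $K_1$ linear and a causal linear controller $K'$ such that
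\[
\Reg(K,\cB)\ge c(k)\gamma_{opt}^2,\qquad\Reg(K',\cB)\le\lambda\gamma_{opt}^2.
\]
\item[(b)] If $N$ is a power of two, there is a family $\cB$, consisting of $K_{nc}$ and $N$ other linear controllers, such that every causal linear controller has regret at least $c(k)\gamma_{opt}^2$ against $\cB$, while some causal nonlinear controller has regret at most $\lambda\gamma_{opt}^2$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, part (a) shows that $c(k)$ is the least factor for which Problem~\ref{prob:universal} with $K_0=K_{nc}$ is solvable in all systems with parameter $k$. Part (b) shows that $c(k)$ is also the supremum, over those systems and over families containing $K_{nc}$, of the ratio between the optimal linear and nonlinear regrets. Over all systems, both constants equal $3$.

We first isolate the adaptive filter. Its analysis is the usual potential argument for $p$-norm algorithms \cite{KWH}, with $p=4$.

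\begin{lemma}\label{lem:lms}
Let $\cS\subseteq\{\pm1\}^N$ with $1\le|\cS|\le N$. There is a map $b\mapsto g$ on $\mathbb R^N$, with $g_t$ depending only on $b_1,\dots,b_{t-1}$, such that $\zeta=b-g$ satisfies
\begin{equation}\label{eq:lms}
(1-3N^{-1/4})\|\zeta\|^2+\tfrac12N^{-3/4}\langle\sigma,b+\zeta\rangle^2\le(1+3N^{-1/4})\|b\|^2
\end{equation}
for all $b\in\mathbb R^N$ and $\sigma\in\cS$. If $|\cS|=1$, the map is linear.
\end{lemma}

\begin{proof}
Let $\Phi(S)=\frac12\|S\|_4^2$ on $\mathbb R^{\cS}$. This function is continuously differentiable. For $S\neq0$, the Cauchy--Schwarz inequality gives
\[
h^\top\nabla^2\Phi(S)h=\frac{3\sum_iS_i^2h_i^2}{\|S\|_4^2}-\frac{2\left(\sum_iS_i^3h_i\right)^2}{\|S\|_4^6}\le3\|h\|_4^2 .
\]
Hence $\Phi(S+h)\le\Phi(S)+\langle\nabla\Phi(S),h\rangle+\frac32\|h\|_4^2$ for all $S,h$.

Let $\phi_t=(\sigma_t)_{\sigma\in\cS}$, so that $\|\phi_t\|_4^2\le\sqrt N$. Put $\mu=N^{-3/4}$ and $S^{(0)}=0$, and define
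\[
f_t=\mu\langle\nabla\Phi(S^{(t-1)}),\phi_t\rangle,\qquad e_t=b_t-f_t,\qquad S^{(t)}=S^{(t-1)}+e_t\phi_t,\qquad g_t=2f_t.
\]
If $|\cS|=1$ then $\nabla\Phi(S)=S$, and the recursion is linear. In general,
\[
\mu\Phi(S^{(t)})\le\mu\Phi(S^{(t-1)})+f_te_t+\tfrac32N^{-1/4}e_t^2 .
\]
The coordinates of $S^{(N)}$ are the numbers $\langle\sigma,e\rangle$. Summing over $t$ and multiplying by four gives
\[
2\mu\langle\sigma,e\rangle^2\le4\langle f,e\rangle+6N^{-1/4}\|e\|^2.
\]
Since $b=e+f$ and $\zeta=e-f$, we have $2e=b+\zeta$, $4\langle f,e\rangle=\|b\|^2-\|\zeta\|^2$ and $2\|e\|^2\le\|b\|^2+\|\zeta\|^2$. Substituting proves \eqref{eq:lms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\emph{Reduction to forecasting.} In \eqref{eq:scalar}, $F=G$ is the unit delay and $J=L=\epsilon F$. Hence $T=\diag(2,\dots,2,1)$ and $\Gamma=\diag(\beta,\dots,\beta,0)$, with $\beta^2=1/(2(1+\epsilon^2))$. We have $b_0=\eta_0$ and $(Q_{nc}\eta)_N=0$, and for $1\le t\le N$,
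\[
b_t=\frac{\eta_t}{\sqrt{1+\epsilon^2}},\qquad(Q_{nc}\eta)_{t-1}=-\frac{\epsilon\beta}{\sqrt2}\,b_t .
\]
All of our benchmarks ignore $b_0$ and set $u_N=0$. By \eqref{eq:test}, the regret of a controller against such a benchmark does not increase if we feed it $b_0=0$ and replace its last action by $0$. This change preserves causality and linearity. We may therefore discard $b_0$ and $u_N$, and write $b=(b_1,\dots,b_N)$.

Describe a controller by the map $b\mapsto g$, where $u_{t-1}=-\epsilon\beta g_t/\sqrt2$. Then $z_K=\epsilon\beta(b-g)$, and $K_{nc}$ corresponds to $g=b$. The controller is causal exactly when $g_t$ depends only on $b_1,\dots,b_{t-1}$. Let $K$ and $K_0$ correspond to $g$ and $g^0$, and let $\kappa>0$. Since $\epsilon^2k(k+1)=1$, condition \eqref{eq:test} says that $\Reg(K,K_0)\le\kappa\beta^2/k$ if and only if
\begin{equation}\label{eq:forecast}
\kappa\left(\|b-g\|^2-\|b-g^0\|^2\right)+k\|g-g^0\|^2\le(k+1)\kappa^2\|b\|^2\qquad\text{for all }b.
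\end{equation}

Take $g^0=b$. The controller $g=0$ satisfies \eqref{eq:forecast} with $\kappa=1$. Every causal linear controller has $g=0$ at $b=(0,\dots,0,1)$. This forces $\kappa+k\le(k+1)\kappa^2$, that is, $\kappa\ge1$. Hence $\gamma_{opt}^2=\beta^2/k$.

\emph{The benchmarks.} For $\sigma\in\{\pm1\}^N$ let $\hat\sigma=\sigma/\sqrt N$, and let $K_\sigma$ be the linear controller
\[
g^0=b+\tau\langle\hat\sigma,b\rangle\hat\sigma .
\]
By \eqref{eq:tau}, $\|Q_{K_\sigma}J\|=(1+\tau)/(2(k^2+k+1))\le1/2$, and likewise $\|Q_{nc}J\|\le1/2$. So all of these benchmarks are well-posed feedback laws.

\emph{Lower bounds.} Suppose that the controller $K$ satisfies
\begin{equation}\label{eq:miss}
\langle g(\sigma),\sigma\rangle\le0
\end{equation}
and that $\Reg(K,K_\sigma)\le\kappa\gamma_{opt}^2$ for some $\kappa>0$. At $b=\sigma$ we have $g^0=(1+\tau)\sigma$, and therefore
\[
\|b-g\|^2\ge N,\qquad\|b-g^0\|^2=\tau^2N,\qquad\|g-g^0\|^2\ge(1+\tau)^2N.
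\]
Now \eqref{eq:forecast} gives $P(\kappa)\ge0$, so $\kappa\ge c(k)$. Thus \eqref{eq:miss} implies $\Reg(K,K_\sigma)\ge c(k)\gamma_{opt}^2$.

For (a), choose $\sigma_1,\sigma_2,\dots$ in turn so that $\sigma_tg_t(\sigma_1,\dots,\sigma_{t-1})\le0$. Then \eqref{eq:miss} holds, and we take $\cS=\{\sigma\}$.

For (b), let $\cS$ be the set of rows of an $N\times N$ Hadamard matrix. A causal linear controller has $g=Xb$ with $X$ strictly lower-triangular. Hence $\sum_{\sigma\in\cS}\langle X\sigma,\sigma\rangle=N\operatorname{tr}X=0$, and \eqref{eq:miss} holds for some $\sigma\in\cS$.

In both cases we take $\cB=\{K_{nc}\}\cup\{K_\sigma:\sigma\in\cS\}$, and the lower bounds follow.

\emph{Upper bounds.} Let $K'$ be the causal controller given by Lemma~\ref{lem:lms} for $\cS$. It is linear in case (a). For large $N$, \eqref{eq:lms} gives
\[
\|\zeta\|^2\le\left(1+O(N^{-1/4})\right)\|b\|^2,\qquad|\langle\hat\sigma,b+\zeta\rangle|\le O(N^{-1/8})\|b\|
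\]
for all $b$ and all $\sigma\in\cS$, with absolute implied constants. Put $\alpha=\langle\hat\sigma,b\rangle$. For the benchmark $K_\sigma$ we have $b-g^0=-\tau\alpha\hat\sigma$ and $g^0-g=\zeta+\tau\alpha\hat\sigma$. The left side of \eqref{eq:forecast} at $\kappa=\lambda$ is therefore
\[
(\lambda+k)\|\zeta\|^2+\tau\alpha^2\big((k-\lambda)\tau-2k\big)+2k\tau\alpha\langle\hat\sigma,b+\zeta\rangle .
\]
For the benchmark $K_{nc}$ only the first term is present. The second term is nonpositive by \eqref{eq:tau}. Since $|\alpha|\le\|b\|$, the whole expression is at most $(\lambda+k+o(1))\|b\|^2$ as $N\to\infty$, uniformly in $b$, $\sigma$ and $\cS$. Because $\lambda>1$, we have $\lambda+k<(k+1)\lambda^2$. So \eqref{eq:forecast} holds for large $N$, and $\Reg(K',\cB)\le\lambda\gamma_{opt}^2$.
\end{proof}

We finish with the alternative benchmark suggested in \cite{GH21}. For the $H_\infty$-optimal noncausal controller there is no analog of Theorem~\ref{thm:main}, however the online controller is designed.

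\begin{theorem}\label{thm:hinf}
For every $C\ge1$ there is a scalar time-varying system with $N=2$ such that, for every $H_\infty$-optimal noncausal controller $K_\infty$, no causal controller is $C$-universal for $K_\infty$.
\end{theorem}

\begin{proof}
Choose $0<\epsilon<C^{-1/2}$ and consider
\[
x_1=w_0,\qquad x_2=x_1+u_1,\qquad y_0=v_0,\qquad y_1=\epsilon x_1+v_1,\qquad y_2=v_2,
\]
with $Q_1=(\epsilon^{-2}-1)/2$ and $Q_0=Q_2=1$. Here $\beta^2=1/(2(1+\epsilon^2))$ and $w_0=(a_0+\epsilon b_1)/\sqrt{1+\epsilon^2}$, where $b_1=\eta_1/\sqrt{1+\epsilon^2}$. Also $z_K=(u_0,z_1,u_2)$ with $z_1=\sqrt2u_1+\epsilon\beta b_1$. In particular, $K_{nc}$ is causal. Expanding the cost gives
\begin{equation}\label{eq:twostep}
\cost(K,w,v)=\frac{a_0^2}{2\epsilon^2}+2\beta a_0\Big(z_1+\frac{\beta b_1}{\epsilon}\Big)+\beta^2b_1^2+z_1^2+u_0^2+u_2^2 .
\end{equation}

Letting $a_0\to\infty$ shows that every controller has worst-case normalized cost at least $1/(2\epsilon^2)$. The causal controller $K^\circ$ with $z_1=-\beta b_1/\epsilon$ and $u_0=u_2=0$ attains this value, since its cost is $(a_0^2+b_1^2)/(2\epsilon^2)$. For any controller attaining it, the term of \eqref{eq:twostep} which is linear in $a_0$ must vanish. So $K_\infty$ also has $z_1=-\beta b_1/\epsilon$, and $\Reg(K^\circ,K_\infty)=0$.

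Suppose that $K$ is $C$-universal for $K_\infty$. Comparing with $K^\circ$ on the family $\{K_\infty\}$ gives $\Reg(K,K_\infty)=0$. By the term linear in $a_0$ again, $K$ has $z_1=-\beta b_1/\epsilon$. Taking $a=0$ and $b=(0,1,0)$ in \eqref{eq:normal} now gives $\Reg(K,K_{nc})\ge\beta^2/\epsilon^2>C\beta^2$. But by \eqref{eq:beta}, the causal controller $K_{nc}$ has regret at most $\beta^2$ against the family $\{K_\infty,K_{nc}\}$. This is a contradiction.
\end{proof}

\end{document}
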